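\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Det}{\mathrm{Det}\,}
\newcommand{\SFF}{\mathrm{SFF}}

\begin{document}
\title{One Ramp per Well: A Short Saddle Point Derivation\\ of the Spectral Form Factor of a Quantum Spin Glass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum spin glass thermalizes within each of its metastable states but not between them. Winer, Barney, Baldwin, Galitski, and Swingle showed by a large-$N$ saddle point calculation that, in the quantum $p$-spherical model with $p \geq 3$, this multiplies the ramp of the spectral form factor by the number of Thouless-Anderson-Palmer (TAP) states. We give a shorter derivation of their result. We use the same saddle point approximation, the same measure on zero modes, and the same assumption that correlations within a TAP state decay exponentially. The new step is to label each path by the bottom of the well which it occupies, and to condition the disorder on that point. The number of wells then factors out of the path integral. What remains is an ergodic problem, whose action vanishes by causality up to terms exponentially small in time.
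\end{abstract}

\tableofcontents

\section{Introduction} \label{sec:intro}

The energy levels of a thermalizing many-body system are expected to repel one another like the eigenvalues of a random matrix~\cite{BGS}. Mean-field spin glasses are a natural place to ask how much of this survives when thermalization is only partial. At low energy their configuration space splits into exponentially many wells, and on accessible timescales the system explores only the well in which it starts. This suggests that the Hamiltonian behaves as a direct sum of random matrices, one for each well~\cite{Baldwin}.

Winer \textit{et al.}~\cite{WBBGS} made this picture quantitative for the quantum $p$-spherical model (PSM). They found that the ramp of the spectral form factor (SFF) is multiplied by the number of metastable states. In their calculation that number arrives at the very end: a saddle point is constructed, its action is evaluated, and the outcome is seen to match a known formula for the complexity. Here we reach the same result by a route on which the number of states is present from the start, and the only action to be evaluated is zero.

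The rest of this introduction recalls the earlier work on which we rely and states the result. Sec.~\ref{sec:model} defines the model and its metastable states, Sec.~\ref{sec:ramp} contains the derivation, and Sec.~\ref{sec:conclusion} closes with some open questions.

\subsection{Review of the semiclassical ramp}

Writing $\E$ for the disorder average, the SFF of a system of $N$ spins is
\begin{equation}
\SFF(T,f) \equiv \E \big| \Tr f(H/N) e^{-iHT} \big|^2,
\end{equation}
where the filter $f$ is an $N$-independent analytic function of the energy density. Its connected part grows linearly in $T$ for a random matrix, and the slopes of independent blocks add.

Saad, Shenker, and Stanford~\cite{SSS} obtained this ramp from the path integral, which runs over two circles of length $T$. An equilibrium correlation function that decays in time can be wrapped around the circles, giving a saddle point with zero action. This saddle point has two flat directions, the energy and a relative time shift $\Delta$, and the integral over $\Delta$ supplies the factor of $T$. The decaying modes contribute a product which tends to one at late times~\cite{WS,CIM}. Sec.~\ref{subsec:action} uses a version of that observation.

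\subsection{Review of the counting of metastable states}

The metastable states of the PSM are the stable solutions of the TAP equations~\cite{TAP,BC}. They correspond to local minima of the classical potential, whose mean number is known~\cite{CS,ABC}. One counts them by the Kac-Rice method, integrating a $\delta$-function of the gradient against the Hessian determinant~\cite{Fyodorov,ABC}. If the determinant keeps its sign, the total count is a topological invariant~\cite{Kurchan}.

The same method describes the surroundings of a minimum. Subag~\cite{Subag} conditioned the potential on a critical point in order to study the Gibbs measure, and Refs.~\cite{DS,RBC} did so for classical Langevin dynamics. We borrow this conditioning, including the decomposition in Eq.~\eqref{eq:decomposition}. Our contribution is to carry it out inside the SFF path integral.

The calculation closest to ours in its aim is of course that of Ref.~\cite{WBBGS}. It has a classical precursor in the work of Biroli and Kurchan~\cite{BK}, who counted metastable states using periodic stochastic trajectories. Both obtain the complexity from a saddle point with non-zero action.

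\subsection{Summary of results} \label{subsec:summary}

Our result, like that of Ref.~\cite{WBBGS}, is a statement within the large-$N$ saddle point approximation and not a rigorous estimate of the trace. We adopt the same three premises as that work:
\begin{enumerate}[label=\roman*)]
\item The connected SFF is evaluated as the sum over the saddle points obtained by wrapping equilibrium solutions around the contour. Terms of the action which vanish as $T \to \infty$ are discarded. No claim is made about other saddle points.
\item The two flat directions carry the standard measure $d\epsilon\, d\Delta/2\pi$~\cite{SSS,WS,CIM}.\footnote{The measure is canonical for the total energy $N\epsilon$. As in Ref.~\cite{WBBGS}, we leave this overall factor of $N$ implicit.} The other fluctuations of the order parameters are neglected.
\item The connected correlation function of each TAP state decays exponentially. Thus we work strictly below the threshold $\cE_{\rm th}$ defined next, and claim no uniformity as it is approached.
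\end{enumerate}
Under these premises, for every $p \geq 3$, mass $\mu > 0$, and coupling $J > 0$, we show that in the non-ergodic phase
\begin{equation} \label{eq:main}
\SFF(T,f) = \big| \E \Tr f(H/N) e^{-iHT} \big|^2 + 2 \big( 1 + \delta_{p \textrm{ even}} \big) T \int d\cE\, \cN(\cE) \int_{\epsilon_-(\cE)}^{\epsilon_+(\cE)} \frac{d\epsilon}{2\pi} f(\epsilon)^2 .
\end{equation}
Here $NJ\cE$ is the potential at the bottom of a well, and $\cE$ runs below $\cE_{\rm th} \equiv -2\sqrt{p-1}/p$. The interval $[\epsilon_-, \epsilon_+]$ is the range of energy densities at which the well supports a TAP state, and $\delta_{p \textrm{ even}}$ is one for even $p$ and zero otherwise. The function $\cN(\cE)$ is the mean density of wells,
\begin{equation} \label{eq:density}
\cN(\cE) \sim \sqrt{\frac{pN}{2\pi}}\, A(\cE)\, e^{N\Sigma(\cE)}, \qquad
\Sigma(\cE) = \frac{1}{2} - \frac{p\cE^2}{2} + \frac{(\zeta_* + p\cE)^2}{2(p-1)} + \log \zeta_*,
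\end{equation}
where
\begin{equation} \label{eq:zeta}
\zeta_* \equiv \frac{p}{2} \Big( -\cE + \sqrt{\cE^2 - \cE_{\rm th}^2} \Big), \qquad A(\cE) \equiv \sqrt{\frac{2}{\zeta_*^2 - (p-1)}}.
\end{equation}
The exponent $\Sigma$ is the TAP complexity. The factor $A$ is independent of $N$ and $T$, and is of the same order as the fluctuation determinants neglected in ii). Omitting it along with them gives precisely the main result of Ref.~\cite{WBBGS}, Eq.~(109) there. The ergodic phase follows as a special case.

The simplification comes from the choice of label. Ref.~\cite{WBBGS} labels a path by the potential at its time-averaged direction. This direction fluctuates, so fixing the label disturbs the saddle point at order $1/T$. The disturbance contributes to the action at order one, and most of the work lies in following it through the zero-frequency equations. We instead use the potential at the bottom of the well, which does not fluctuate. No $1/T$ corrections arise, and the complexity and the energy of a TAP state need not be matched against separate calculations.

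\section{Real-time dynamics of the quantum $p$-spherical model} \label{sec:model}

\subsection{The model}

The quantum PSM~\cite{CL} describes a particle on the sphere $\sigma^2 = N$ in $\mathbb{R}^N$, with
\begin{equation} \label{eq:model}
H = \frac{\pi^2}{2\mu} + V(\sigma), \qquad \E\, V(\sigma) V(\sigma') = \frac{NJ^2}{p} \left( \frac{\sigma \cdot \sigma'}{N} \right)^p .
\end{equation}
The potential $V$ is a centered Gaussian polynomial, homogeneous of degree $p$.

The contour $\cC$ for the SFF consists of an upper and a lower circle, $\alpha \in \{u,l\}$, with signs $s_u = 1$ and $s_l = -1$. We write $\int_{\cC} dt = \sum_\alpha s_\alpha \int_0^T dt$ and $\delta_{\cC}(t,t') = s_\alpha \delta_{\alpha\alpha'} \delta(t-t')$. Leaving the filters aside for the moment,
\begin{equation} \label{eq:path}
\SFF = \E \int \mathcal{D}\sigma\, \mathcal{D}z \exp \left[ i \int_{\cC} dt \left( \frac{\mu}{2} \dot\sigma^2 - \frac{z}{2} (\sigma^2 - N) - V(\sigma) \right) \right],
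\end{equation}
where $z(t)$ imposes the spherical constraint.

\subsection{TAP states} \label{subsec:TAP}

We first recall the objects to which Eq.~\eqref{eq:main} refers~\cite{BC,WBBGS}. A TAP state has magnetization $\sqrt{q}\, n$, where $q>0$ and $n$ is a critical point of $V$ on the sphere with $V(n) = NJ\cE$. It has an inverse temperature $0<\beta<\infty$ and a connected autocorrelation function $C(t)$, which by premise iii) is $O(e^{-\gamma|t|})$ for some $\gamma > 0$. The contour-ordered components are
\begin{equation} \label{eq:ordering}
g_{uu}(t) = C(|t|), \qquad g_{ul}(t) = C(-t), \qquad g_{lu}(t) = C(t), \qquad g_{ll}(t) = C(-|t|).
\end{equation}
Let $\cC_\infty$ be the contour with the two circles replaced by infinite lines. The TAP equations are
\begin{gather}
i(\mu \partial_t^2 + z) g(t,t') + \int_{\cC_\infty} dt''\, F(t,t'') g(t'',t') = \delta_{\cC}(t,t'), \label{eq:TAP1} \\
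F = J^2 \big[ (q+g)^{p-1} - q^{p-1} \big], \qquad q + g(t,t) = 1, \label{eq:TAP2} \\
i \big( z + pJ\cE q^{p/2-1} \big) + \int_{\cC_\infty} dt' \big[ F(t,t') - (p-1) J^2 q^{p-2} g(t,t') \big] = 0, \label{eq:TAP3}
\end{gather}
with $z$ constant. The energy density of the state is
\begin{equation} \label{eq:TAPenergy}
\epsilon = -\frac{\mu}{2} C''(0) + J\cE q^{p/2} - iJ^2 \int_{\cC_\infty} dt'\, \phi \big( q, g(t,t') \big), \qquad
\phi(r,g) \equiv \frac{(r+g)^p - r^p - p r^{p-1} g}{p}.
\end{equation}
These serve only as definitions. All of them will reappear in Sec.~\ref{sec:ramp} as outputs of the SFF path integral.

Causality takes the following form. By Eq.~\eqref{eq:ordering}, for any function $\psi$,
\begin{equation} \label{eq:causal}
\psi(g_{uu}) - \psi(g_{ul}) = \psi(g_{lu}) - \psi(g_{ll}), \qquad \textrm{and both sides vanish for } t < 0.
\end{equation}
Hence $R \equiv i(g_{uu} - g_{ul})$ and $\Pi \equiv i(F_{uu} - F_{ul})$ are retarded. Their Fourier transforms, $\widetilde R(\omega) \equiv \int dt\, e^{i\omega t} R(t)$ and $\widetilde\Pi(\omega)$, are analytic and bounded for $\mathrm{Im}\, \omega \geq -\gamma/2$. Subtracting the $ul$ component of Eq.~\eqref{eq:TAP1} from the $uu$ component gives
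\begin{equation} \label{eq:D}
D(\omega) \widetilde R(\omega) = 1, \qquad D(\omega) \equiv z - \mu \omega^2 - \widetilde\Pi(\omega).
\end{equation}
In particular, \textit{$D$ has no zeros for $\mathrm{Im}\, \omega \geq -\gamma/2$.}

Finally, if we write $D(0) = Jq^{p/2-1} \zeta$, then Eq.~\eqref{eq:TAP3} reads
\begin{equation} \label{eq:quadratic}
\zeta^2 + p\cE \zeta + (p-1) = 0.
\end{equation}
The TAP states are the solutions on the stable branch, namely the larger root $\zeta = \zeta_* > \sqrt{p-1}$.

\section{The semiclassical ramp} \label{sec:ramp}

\subsection{Labelling paths by wells} \label{subsec:label}

For a point $n$ on the sphere, let $\theta$ be the angle between $n$ and the time average $T^{-1} \int_0^T dt\, \sigma_u(t)$ of the upper path. Fix a small angle $\theta_0$, independent of $N$. Let $W(n) = Nw(\theta)$ be a wall, with $w$ smooth and convex, zero for $\theta \leq \theta_0$, and divergent as $\theta \to 2\theta_0$.

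The Poincar\'e-Hopf theorem~\cite{Milnor} says that if a vector field on a ball points outward at the boundary and has non-degenerate zeros, then the signs of its Jacobians at those zeros sum to one. It applies almost surely to the gradient of $V + W$ on the cap $\theta < 2\theta_0$. Thus, with derivatives taken along the sphere,
\begin{equation} \label{eq:unity}
1 = \int_{\theta < 2\theta_0} dn\; \delta \big( \nabla(V+W)(n) \big) \det \nabla^2 (V+W)(n).
\end{equation}
We insert this into Eq.~\eqref{eq:path}, together with $1 = \int d\cE\, \delta(\cE - V(n)/NJ)$. Both insertions are exact, and assume nothing about where the path lies. Our saddle points will turn out to have $|\theta| \ll \theta_0$, so we need the integrand only in the region $\theta<\theta_0$, where $W = 0$.

Now fix $n$ and write $\sigma = xn + \xi$ with $\xi \perp n$. Expand the potential in powers of $x$, and apply the binomial theorem to Eq.~\eqref{eq:model}:
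\begin{equation} \label{eq:decomposition}
V(\sigma) = \sum_{k=0}^p x^{p-k} V_k(\xi), \qquad
\E\, V_k(\xi) V_{k'}(\xi') = \delta_{kk'} \frac{NJ^2}{p} \binom{p}{k} \left( \frac{\xi \cdot \xi'}{N} \right)^k .
\end{equation}
The $V_k$ are independent, and the first three have simple meanings:
\begin{itemize}
\item $V_0 = V(n) = NJ\cE$. Thus $\cE$ has density $\sqrt{pN/2\pi}\, e^{-Np\cE^2/2}$.
\item $V_1 = \nabla V(n) \cdot \xi$. The $N-1$ components of the gradient are independent with variance $J^2$, so the $\delta$-function in Eq.~\eqref{eq:unity} sets $V_1 = 0$ and gives a factor $(2\pi J^2)^{-(N-1)/2}$.
\item $V_2 = \frac{1}{2} \xi \cdot M \xi$, where $M$ is a Gaussian orthogonal matrix with off-diagonal variance $v = (p-1)J^2/N$. Since $x^p = 1 - p\xi^2/2N + \cdots$ on the sphere, the Hessian is $\nabla^2 V(n) = M - pJ\cE$.
\end{itemize}
The particle therefore moves in the potential $NJ\cE x^p + U$, where $U$ collects the terms with $k \geq 2$. With $g(t,t') \equiv \xi(t) \cdot \xi(t')/N$, $x \equiv x(t)$, and $x' \equiv x(t')$,
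\begin{equation} \label{eq:Ucov}
\E\, U(\sigma(t))\, U(\sigma(t')) = NJ^2 \phi \big( xx', g(t,t') \big).
\end{equation}
The two subtractions in $\phi$ are simply the missing terms $k = 0$ and $k = 1$.

\subsection{Effective action} \label{subsec:effective}

It remains to average over $U$. Completing the square,
\begin{equation} \label{eq:shift}
\E \Big[ \det(M - pJ\cE)\, e^{-i \int_{\cC} dt\, U} \Big] = \exp \left[ -\frac{NJ^2}{2} \int_{\cC} dt\, dt'\, \phi(xx', g) \right] \E \det(M - pJ\cE + B),
\end{equation}
where the shift of $M$ is $B = -iv \int_{\cC} dt\, x^{p-2} \xi \xi^{\mathsf T}$. Since $|x| \leq 1$ and $\xi^2 \leq N$, the trace norm of $B$ is at most $2(p-1)J^2 T$. This bound is independent of $N$, which is why the path and the Hessian decouple.

To see the decoupling, we use a Gaussian form of the Godsil-Gutman identity~\cite{GG}. For any complex symmetric matrix $X$ and a single standard Gaussian number $y$,
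\begin{equation} \label{eq:GG}
\E \det(M + X) = \E_y \det \big( X + i\sqrt{v}\, y \big).
\end{equation}
Both sides are rotation-invariant polynomials in $X$, so it suffices to take $X$ real and diagonal. On the left, only permutations made of fixed points and transpositions survive the average, and each transposition gives $-v$. On the right, $\E_y (i\sqrt{v}\, y)^{2j} = (-v)^j (2j-1)!!$ counts the same pairings.

Setting $\zeta \equiv -p\cE + iy\sqrt{(p-1)/N}$, we obtain
\begin{equation} \label{eq:Y}
\E \det(M - pJ\cE + B) = \E_y \Big[ (J\zeta)^{N-1} Y(\zeta) \Big], \qquad Y(\zeta) \equiv \det \left( 1 + \frac{B}{J\zeta} \right).
\end{equation}
The factor $Y$ obeys $|Y| \leq e^{2(p-1)JT/|\zeta|}$ for every path and every $N$. It is thus a prefactor, and does not move any saddle point. It depends on the path only through $x$ and $g$, as one sees by taking traces of powers of $B$.

The $y$ integral has exponent $N[\log\zeta + (\zeta + p\cE)^2/2(p-1)]$, which is stationary at the roots of Eq.~\eqref{eq:quadratic}. For $\cE<\cE_{\rm th}$, shift the contour to the vertical line through $\zeta_*$. The real part of the exponent has its unique maximum on that line at $\zeta_*$, because $\zeta_*^2 > p-1$. We may therefore replace $Y(\zeta)$ by $Y_* \equiv Y(\zeta_*)$, up to $O(1/N)$.

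By rotation invariance, the integral over $n$ gives the area $\Omega_N$ of the sphere. All of the factors which do not involve the path now combine into
\begin{equation} \label{eq:KR}
\cN(\cE) \equiv \Omega_N\, (2\pi)^{-(N-1)/2} \sqrt{\frac{pN}{2\pi}}\, e^{-Np\cE^2/2}\; \E_y\, \zeta^{N-1}.
\end{equation}
This is exactly what the same steps would give with no path at all. In other words, it is the mean density of critical points, counted with sign. Below the threshold it is the density of wells, since critical points other than minima are exponentially rarer there~\cite{ABC}. Stirling's formula gives $\Omega_N (2\pi)^{-(N-1)/2} \sim \sqrt{2}\, e^{N/2}$, and the Gaussian integral about $\zeta_*$ then turns Eq.~\eqref{eq:KR} into Eq.~\eqref{eq:density}.

For the remaining factors, introduce a multiplier $F(t,t')$ enforcing the definition of $g(t,t')$, and integrate over $\xi$. The contribution to the SFF is
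\begin{equation} \label{eq:factorized}
\int d\cE\, \cN(\cE) \int \mathcal{D}x\, \mathcal{D}z\, \mathcal{D}g\, \mathcal{D}F\; Y_*\, f(\epsilon_u) f(\epsilon_l)\, e^{-NS_{\cE}},
\end{equation}
\begin{equation} \label{eq:S}
S_{\cE} = i \int_{\cC} dt \left( -\frac{\mu}{2} \dot x^2 + \frac{z}{2} (x^2 - 1) + J\cE x^p \right) + \frac{1}{2} \int_{\cC} dt\, dt' \Big( J^2 \phi(xx',g) - Fg \Big) + \frac{1}{2} \log \Det K,
\end{equation}
where $K_{\alpha\alpha'} \equiv i s_\alpha \delta_{\alpha\alpha'} (\mu\partial_t^2 + z) + s_\alpha s_{\alpha'} F_{\alpha\alpha'}$. Strictly speaking the last term of $S_{\cE}$ carries a factor $1 - 1/N$, which will not matter because that term vanishes.

We have restored the filters in Eq.~\eqref{eq:factorized} as follows. Each power of $H/N$ in $f$ is an insertion of the energy density of the path, with the two velocities taken at adjacent times. The only random part of an insertion is $U/N$. Its variance is $O(1/N)$, and so is the trace norm of its covariance with $M$. It can therefore be replaced by its shifted mean, which is read off from Eq.~\eqref{eq:Ucov}. Thus $\epsilon_\alpha$ is the average over circle $\alpha$ of
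\begin{equation} \label{eq:energy}
\frac{\mu}{2} \Big( \dot x^2 + \partial_t \partial_{t'} g(t,t') \big|_{t' = t^+} \Big) + J\cE x^p - iJ^2 \int_{\cC} dt'\, \phi(xx', g).
\end{equation}

\subsection{Connected solutions} \label{subsec:solutions}

Varying Eq.~\eqref{eq:S} with respect to $F$, $g$, $z$, and $x$ gives
\begin{gather}
i(\mu\partial_t^2 + z) g(t,t') + \int_{\cC} dt''\, F(t,t'') g(t'',t') = \delta_{\cC}(t,t'), \label{eq:EOM1} \\
F = J^2 \big[ (xx' + g)^{p-1} - (xx')^{p-1} \big], \qquad x^2 + g(t,t) = 1, \label{eq:EOM2} \\
i \big( \mu \ddot x + zx + pJ\cE x^{p-1} \big) + \int_{\cC} dt' \big[ F - (p-1)J^2 (xx')^{p-2} g \big] x' = 0. \label{eq:EOM3}
\end{gather}
For $x = \sqrt{q}$ and constant $z$, these are the TAP equations with $\cC_\infty$ replaced by $\cC$. Since $g$ and $F$ decay, we can wrap them just as one does in an ergodic system~\cite{SSS}. Take any TAP state at $\cE$, keep its values of $q$ and $z$, and set
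\begin{equation} \label{eq:wrap}
x = \sqrt{q}, \qquad g^{(T)}_{\alpha\alpha'}(t) = \sum_{k \in \mathbb{Z}} g_{\alpha\alpha'}(t + kT), \qquad F^{(T)}_{\alpha\alpha'}(t) = \sum_{k \in \mathbb{Z}} F_{\alpha\alpha'}(t + kT).
\end{equation}

The Fourier coefficients of the wrapped functions are $\widetilde g(\omega_k)$ and $\widetilde F(\omega_k)$, where $\omega_k = 2\pi k/T$. Hence Eq.~\eqref{eq:EOM1} holds exactly. For $|t| \leq T/2$, the wrapped and unwrapped functions differ by $O(e^{-\gamma T/2})$, as do $\partial_t^2 g^{(T)}$ and $\partial_t^2 g$ by Eq.~\eqref{eq:TAP1}. The parts of the TAP integrals with $|t-t'| > T/2$ are equally small, since each integrand vanishes at $g = 0$. Thus Eqs.~\eqref{eq:EOM2} and~\eqref{eq:EOM3} hold up to exponentially small terms. To the same accuracy, Eq.~\eqref{eq:energy} equals the TAP energy density $\epsilon$ on both circles.

We must also confirm that the solution keeps away from the wall. Evaluating the time average of $\sigma_u$,
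\begin{equation}
\cos^2\theta = \frac{q}{q + \widetilde g_{uu}(0)/T}.
\end{equation}
The saddle point value of $\theta^2$ (which is complex, like $g$) is therefore $O(1/T)$, and $|\theta| \ll \theta_0$ at large $T$. Note that the full correlation function $q + g^{(T)}$ is the leading term of the solution in Ref.~\cite{WBBGS}. We are summing over the same configurations.

One might worry that a path near $n$ is counted again, or cancelled, by another term of Eq.~\eqref{eq:unity}. This does not happen for small $\theta_0$. With probability tending to one, the lowest eigenvalue of $M - pJ\cE$ is $pJ(\cE_{\rm th} - \cE) + o(1) > 0$, and $|V| = O(N)$ on the sphere. As $V$ is a homogeneous polynomial, its third derivatives are then $O(N^{-1/2})$, so its Hessian changes by only $O(\theta_0)$ across the cap. Hence $V + W$ is strictly convex there, and $n$ is its only critical point.

\subsection{Contribution of connected solutions} \label{subsec:action}

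We now show that each of the three terms in Eq.~\eqref{eq:S} vanishes on the solution, up to corrections exponentially small in $T$.

The first term cancels between the two circles, since $x$ and $z$ are the same on both. In the second, take $|t-t'| \leq T/2$ and replace the wrapped functions by the unwrapped ones. The integrand is then a single function $\psi$ of $g_{\alpha\alpha'}$, and $\sum_{\alpha\alpha'} s_\alpha s_{\alpha'} \psi(g_{\alpha\alpha'}) = 0$ by Eq.~\eqref{eq:causal}.

For the third term, Eq.~\eqref{eq:causal} shows that the four entries of $\widetilde K(\omega)$ sum to zero. Therefore
\begin{equation} \label{eq:detK}
\det \widetilde K(\omega) = -\big( \widetilde K_{uu} + \widetilde K_{ul} \big) \big( \widetilde K_{uu} + \widetilde K_{lu} \big) = D(\omega) D(-\omega),
\end{equation}
and so
\begin{equation} \label{eq:P}
(\Det K)^{1/2} = \cP[D] \equiv \frac{T^2 D(0)}{\mu} \prod_{k \geq 1} \frac{D(\omega_k) D(-\omega_k)}{\mu^2 \omega_k^4}.
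\end{equation}
The normalization is that of the path integral measure. It is fixed by the harmonic oscillator, for which $D = \mu(\nu^2 - \omega^2)$ and $\cP[D] = 4\sin^2(\nu T/2) = |\Tr e^{-iHT}|^{-2}$.

We claim the following. \textit{If $D$ is analytic and non-zero for $\mathrm{Im}\,\omega \geq -\eta$, with $\eta>0$, and $D + \mu\omega^2$ is bounded there, then}
\begin{equation} \label{eq:product}
\cP[D] = 1 + O(Te^{-\eta T}).
\end{equation}
To prove this, compare $D$ to $D_0 \equiv \mu (b - i\omega)^3/(3b - i\omega)$, with $b > \eta$. The product formula for the hyperbolic sine gives
\begin{equation}
\cP[D_0] = \frac{\big( 2\sinh(bT/2) \big)^3}{2\sinh(3bT/2)} = 1 + O(e^{-bT}).
\end{equation}
The function $h \equiv \log(D/D_0)$ is analytic and $O(|\omega|^{-2})$ in the half-plane. Its inverse Fourier transform $\check h(t)$ vanishes for $t \leq 0$, by closing the contour upward. For $t > 0$ it is $O(e^{-\eta t})$, by lowering the contour to $\mathrm{Im}\,\omega = -\eta$. Poisson summation now gives
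\begin{equation}
\log \frac{\cP[D]}{\cP[D_0]} = \sum_{k \in \mathbb{Z}} h(\omega_k) = T \sum_{j \geq 1} \check h(jT) = O(Te^{-\eta T}),
\end{equation}
which is Eq.~\eqref{eq:product}.

By Eq.~\eqref{eq:D}, the claim applies with $\eta = \gamma/2$. Thus the third term vanishes as well, and $S_{\cE} = 0$.

\subsection{Evaluation of the SFF} \label{subsec:evaluation}

The insertion in Eq.~\eqref{eq:unity} involves only the upper path, so every symmetry of the lower circle is intact. We can translate that circle by any $\Delta \in [0,T)$. We can reverse its direction, which gives a factor of two. For even $p$ we can also take $\sigma_l \to -\sigma_l$, which gives another. These operations produce distinct solutions with the same values of $S_{\cE}$, $Y_*$, and $\epsilon_\alpha$.

The prefactor $Y_*$ is of the kind neglected in premise ii), but it need not be neglected: App.~\ref{app:Y} shows that $Y_* = 1$ up to exponentially small terms. Summing over all solutions at a given $\cE$, the inner integral of Eq.~\eqref{eq:factorized} is
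\begin{equation} \label{eq:onewell}
2 \big( 1 + \delta_{p \textrm{ even}} \big) \int_0^T d\Delta \int_{\epsilon_-(\cE)}^{\epsilon_+(\cE)} \frac{d\epsilon}{2\pi} f(\epsilon)^2 .
\end{equation}
Each well thus contributes one random-matrix ramp. Multiplying by $\cN(\cE)$ and integrating over $\cE$ gives the connected term of Eq.~\eqref{eq:main}, which completes the derivation. Since the $\cE$ integral is performed last, the filter may depend on $\cE$ as well.

In the ergodic phase, one omits the insertions and sets $x = q = 0$, so that $\phi = g^p/p$ and Eqs.~\eqref{eq:TAP3} and~\eqref{eq:EOM3} are absent. The wrapping and the evaluation of the action are unchanged. The result is a single copy of Eq.~\eqref{eq:onewell}, with $\epsilon$ ranging over the ergodic phase.

\section{Concluding Remarks} \label{sec:conclusion}

The agreement between the slope of the ramp and the number of TAP states rests on two facts. Conditioning on the bottom of a well removes the random force which would otherwise give the correlation function a plateau, so that the remaining problem is ergodic. An ergodic problem then has weight one, because its response is causal.

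We have not tried to remove the premises of Sec.~\ref{subsec:summary}. Doing so would require control of the other saddle points, including those which describe tunneling between wells. We have also left aside the higher moments explored in Ref.~\cite{WBBGS}, for which the natural extension is to insert one copy of Eq.~\eqref{eq:unity} per replica. Finally, the conditioning has been carried out for mixed spherical models in the classical setting~\cite{DS}, and it would be interesting to use it there to compute the SFF.

\appendix

\section{Accounting for the Hessian prefactor} \label{app:Y}

Here we evaluate $Y_*$ on the solution of Eq.~\eqref{eq:wrap}. This goes beyond the accuracy of premise ii). Its purpose is to confirm that the determinant in Eq.~\eqref{eq:unity} brings no dependence on $T$ into the ramp.

Let $\kappa \equiv (p-1) J q^{p/2-1}/\zeta_*$. From the definition of $B$,
\begin{equation}
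\mathrm{tr} \left( \frac{B}{J\zeta_*} \right)^k = (-i\kappa)^k \int_{\cC} dt_1 \cdots dt_k\; g^{(T)}(t_1,t_2) \cdots g^{(T)}(t_k,t_1).
\end{equation}
Thus $Y_* = \Det(1 - i\kappa\, g^{(T)} s)$, where $s = \mathrm{diag}(s_u, s_l)$. Now $g^{(T)} = K^{-1}$, and $K - i\kappa s$ is just $K$ with $z$ replaced by $z - \kappa$. By Eqs.~\eqref{eq:detK} and~\eqref{eq:P},
\begin{equation}
Y_* = \left( \frac{\cP[D - \kappa]}{\cP[D]} \right)^2 .
\end{equation}
In view of Eq.~\eqref{eq:product}, it suffices to show that $D - \kappa$ has no zeros for $\mathrm{Im}\,\omega \geq 0$. The same then holds in a slightly larger half-plane, since $D$ is analytic there and diverges at infinity.

We first check that $D - c$ has no real zeros for $0 \leq c \leq \kappa$. At $\omega = 0$, we have $D(0) = Jq^{p/2-1}\zeta_* > \kappa$ because $\zeta_*^2 > p-1$. For real $\omega \neq 0$, we use the fact that $C$ is a thermal correlation function, so that $\widetilde C \geq 0$ and $\widetilde C(-\omega) = e^{-\beta\omega} \widetilde C(\omega)$. By Eq.~\eqref{eq:TAP2}, $\widetilde F_{lu}$ is a positive combination of convolution powers of $\widetilde C$, and inherits both properties. Being analytic and not identically zero, $\widetilde C$ is positive almost everywhere. Its $(p-1)$-fold convolution is then positive everywhere, since $p \geq 3$. Hence
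\begin{equation}
\mathrm{Im}\, D(\omega) = -\frac{1}{2} \big( 1 - e^{-\beta\omega} \big) \widetilde F_{lu}(\omega) \neq 0.
\end{equation}

As $c$ increases from $0$ to $\kappa$, no zero of $D - c$ can therefore enter the upper half-plane through the real axis. None can enter from infinity either, where $D \sim -\mu\omega^2$. There are none at $c = 0$ by Eq.~\eqref{eq:D}, and so there are none at $c = \kappa$. We conclude that $Y_* = 1$ up to terms exponentially small in $T$.

\end{document}
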